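\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\opt}{\mathrm{d}_1(g,\F)}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{13.5cm}#1\end{minipage}}\end{center}}

\title{Density estimation in subquadratic time:\\ a sharp threshold and the value of preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of selecting, among $n$ densities, one whose $L_1$-distance to an unknown density is within a constant factor of the best. Mahalanabis and \v{S}tefankovi\v{c} attain the optimal constant $3$ with $O(n^2)$ inner products of pairwise test-functions, and with $O(n)$ inner products if all pairwise distances are tabulated in advance.

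We show that without preprocessing there is a sharp threshold at $2+\sqrt3$. This constant is attained by an always-correct algorithm of expected cost $O((n\log n)^{3/2})$. Every smaller constant costs $\Omega(\min\{n^2,n/\delta\})$, where $\delta$ is the failure probability. For the constant $3$ the same lower bound holds with arbitrary tests that involve a bounded number of candidates.

With a precomputed table of $S$ bits, the deterministic cost of the constant $3$ is $n^3/S$, up to a logarithmic factor, over the whole range from linear to quadratic tables. We also show that the Tournament Revelation Problem has no $O(n^{2-\eps})$-time solution unless the online matrix-vector conjecture fails.
\end{abstract}

\section{Introduction}

We are given a list $\F$ of $n$ densities and the empirical distribution $h$ of a sample from an unknown density $g$. We have to select a member of $\F$ that is close to $g$ in the $L_1$-norm. The minimum distance estimate of Yatracos~\cite{Y85,DL01} errs by at most three times the distance of $g$ from $\F$, plus an empirical error, and the constant $3$ is the best possible~\cite{MS08,BKM19,AACS26}. The estimate is built from comparisons of two candidates: it needs only the inner products of the functions $\sgn(f_i-f_j)$ with $h$ and with the members of $\F$. This paper is about how many of these inner products are needed.

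Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08} showed that $O(n^2)$ suffice, and that $O(n)$ suffice once all pairwise distances in $\F$ have been computed. They asked whether polynomial-time preprocessing can make the running time of their algorithm linear as well. Later algorithms based on comparisons need no preprocessing, but they either have a larger constant, or their cost grows polynomially with the inverse of the failure probability~\cite{AFJ18,ABS24,AACS26}. Both losses were recently removed by algorithms that work with pointwise weighted medians of many candidates~\cite{Z26,AAC26}. It has remained unknown whether comparisons could do the same. To our knowledge, no superlinear lower bound was known for adaptive algorithms that see the values of the inner products.

Our main result is that \emph{the best constant attainable at subquadratic cost is exactly $2+\sqrt3\approx3.73$}. We give a randomized algorithm that always achieves this constant and has expected cost $O((n\log n)^{3/2})$ (Theorem~\ref{t:alg}). For every smaller constant, an algorithm with failure probability $\delta$ needs $\Omega(\min\{n^2,n/\delta\})$ inner products (Theorem~\ref{t:low}). This holds even if it is given $h=g$ and is allowed a small additive error independent of $n$. Thus the quadratic algorithm of~\cite{MS08} is optimal, and the $\tilde O(n/\delta)$ algorithm of~\cite{AACS26} is optimal up to logarithmic factors.

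The obstacle is not the particular choice of tests. If the algorithm may integrate \emph{any} function of the values of $k$ candidates, the same lower bound, divided by $k^2$, holds for all constants below $3+1/(256k^2)$ (Theorem~\ref{t:kary}). So a subquadratic algorithm of this kind that approaches the constant $3$ with high probability must combine an unbounded number of candidates in one test, as weighted medians do.

We then determine what preprocessing buys. If $S$ bits about $\F$ may be stored, the deterministic cost of the constant $3$ is $n^3/S$ up to a factor $O(\log n)$ (Theorems~\ref{t:table} and~\ref{t:tablelow}). The two algorithms of~\cite{MS08} are the endpoints of this curve. In particular, linear cost requires a table of quadratic size. All of these results are unconditional. The question of~\cite{MS08} on running time gets a conditional answer: it is negative under the online matrix-vector conjecture (Theorem~\ref{t:trp}).

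The paper is organized as follows. Section~\ref{s:def} fixes the model and Section~\ref{s:prev} recalls earlier algorithms. Section~\ref{s:ours} presents our two estimators. Section~\ref{s:trp} treats the Tournament Revelation Problem. The lower bounds are proved in Section~\ref{s:low}.

\subsection{Definitions and Notations}\label{s:def}

Let $\F=(f_1,\dots,f_n)$ be a list of densities, with repetitions allowed and $n\ge2$. Write $u\cdot T$ for the integral of $T$ against $u$, and $[n]=\{1,\dots,n\}$. Following~\cite{MS08}, we define the \emph{test-functions}, the distance of $g$ from $\F$, and the empirical error by
\[
T_{ij}=\sgn(f_i-f_j),\qquad \opt=\min_i\|f_i-g\|_1,\qquad \Delta=\max_{i,j}\,(g-h)\cdot T_{ij}.
\]

A \emph{test-function algorithm} is given $n$, adaptively asks for exact values of inner products $h\cdot T_{ij}$ and $f_l\cdot T_{ij}$, and outputs the index of a member of $\F$. Its \emph{cost} is the number of inner products it asks for, including those that do not involve $h$. A \emph{$k$-ary algorithm} may use, in place of $T_{ij}$, any test of the form
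\[
T(x)=\varphi\big(f_{i_1}(x),\dots,f_{i_k}(x)\big),
\]
where it chooses the indices and the bounded measurable function $\varphi$. Test-functions, indicators of Scheff\'e sets and likelihood ratio tests are all $2$-ary. An algorithm \emph{with a table of $S$ bits} receives for free a string of $S$ bits that may depend arbitrarily on $\F$, but not on $h$. There is no table unless we say so.

We use the abbreviations
\[
d(i,j)=\|f_i-f_j\|_1,\qquad w(i,j)=(f_i-h)\cdot T_{ij},\qquad W_i=\max_j w(i,j).
\]
Since $w(i,i)=0$ and $T_{ji}=-T_{ij}$, we have
\begin{equation}\label{e:basic}
w(i,j)+w(j,i)=d(i,j),\qquad 0\le W_i\le\|f_i-g\|_1+\Delta .
\end{equation}
The triangle inequality through the member of $\F$ closest to $g$ now gives, for any index $u$,
\begin{equation}\label{e:cert}
d(u,j)\le C\,W_j\ \text{ for all } j\quad\Longrightarrow\quad \|f_u-g\|_1\le(1+C)\,\opt+C\Delta .
\end{equation}

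\subsection{Previous Estimates}\label{s:prev}

We recall the two algorithms of~\cite{MS08}. The first is stated there with $|w(i,j)|$ in place of $w(i,j)$, which does not affect its guarantee.

\algbox{{\bf Algorithm 1} - {\sc Modified minimum distance estimate}.\\
Output an index $u$ with the smallest $W_u$.}

\algbox{{\bf Algorithm 2} - {\sc Efficient minimum loss-weight estimate}.\\
At first all indices are live. While two or more are live, take a live pair $i<j$ with the largest $d(i,j)$; remove $i$ if $w(i,j)>w(j,i)$, and remove $j$ otherwise. Output the survivor $u$.}

\begin{thm}[\cite{MS08}]\label{t:ms}
Both algorithms satisfy $\|f_u-g\|_1\le3\,\opt+2\Delta$. Algorithm~1 has cost $O(n^2)$. Algorithm~2 has cost $O(n)$ if the order of the distances is known in advance.
\end{thm}

Both guarantees are the case $C=2$ of~\eqref{e:cert}. For Algorithm~2, an index $j$ removed from a pair at distance $D$ has $W_j\ge D/2$, and the survivor is within $D$ of it.

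Randomized algorithms that use only pairwise comparisons achieve near-linear cost with the constant $9$~\cite{AFJ18} and with the constant $4$~\cite{ABS24}. For the constant $3$, a fixed additive error and failure probability $\delta$, the cost $\tilde O(n/\delta^3)$ of~\cite{ABS24} was improved to $\tilde O(n/\delta)$ in~\cite{AACS26}. The algorithms of~\cite{Z26,AAC26}, and the related improper algorithm of~\cite{KST26}, have near-linear running time and logarithmic dependence on $1/\delta$. They compare many candidates at the same point, and so lie outside the model of Section~\ref{s:def}. Superlinear lower bounds are known for adversarial comparators that reveal only a winner~\cite{AFHN16,AFJ18}. They do not apply to algorithms that see numerical values and can exploit the geometry of $L_1$.

\section{Our estimators}\label{s:ours}

\subsection{A subquadratic estimator without preprocessing}

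To \emph{scan} $j$ is to compute $w(i,j)$ and $w(j,i)$ for all $i$. This takes at most $3n$ inner products, and we never scan an index twice. Let $L_i$ be the largest value $w(i,j)$ computed so far, starting from $L_i=0$. Then $L_i\le W_i$, with equality once $i$ is scanned. Raising such lower bounds by sampling is an idea of~\cite{ABS24,AACS26}. The new ingredient is the case analysis that proves~\eqref{e:round} below. Put
\[
r=\lceil n^{1/2}(\ln n)^{3/2}\rceil,\qquad D=\lceil 3n\ln n/r\rceil .
\]

\algbox{{\bf Algorithm 3} - {\sc Scanning estimate}.
\begin{enumerate}
\item Scan $r$ independent uniformly random indices. Let $A=[n]$.
\item While $|A|>4D$, perform the following round.
\begin{enumerate}
\item Record the current values $\ell_i=L_i$. Draw $\lceil30\ln n\rceil$ independent uniformly random members of $A$. For each drawn $i$, scan $i$ and every $j$ with $w(i,j)>\ell_i$.
\item Keep in $A$ only the $\lceil|A|/2\rceil$ members with the smallest $L_i$, and let $\tau$ be the largest of their values. Take any $i\in A$. Scan $i$ and every $j$ with $w(i,j)>\tau$.
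\end{enumerate}
\item Scan all members of $A$.
\item If some scanned $u$ has $d(u,j)\le(1+\sqrt3)L_j$ for all $j$, output $u$. Otherwise run Algorithm~1.
\end{enumerate}}

\begin{thm}\label{t:alg}
The output of Algorithm~3 always satisfies
\[
\|f_u-g\|_1\le(2+\sqrt3)\,\opt+(1+\sqrt3)\Delta .
\]
The expected number of inner products and of other operations is $O((n\log n)^{3/2})$.
\end{thm}

\begin{proof}
The guarantee follows from Step~4 and~\eqref{e:cert}. It remains to bound the cost.

Say that $j$ is \emph{heavy} for $i$ if $w(i,j)>L_i$. The $L_i$ only grow, so no index ever becomes heavy, and a scanned index is heavy for no one. Consider two events.
\begin{itemize}
\item[(i)] After Step~1, each $i$ has fewer than $D$ heavy indices.
\item[(ii)] After each execution of Step~2(a), each $j$ is heavy for at most $|A|/10$ members of $A$.
\end{itemize}
Event (i) can fail for a given $i$ only if Step~1 misses the $D$ indices $j$ with the largest $w(i,j)$. This has probability at most $e^{-rD/n}\le n^{-3}$. Suppose that at the start of a round $j$ is heavy for more than $|A|/10$ members of $A$. Except with probability $n^{-3}$ one of them is drawn, and then $j$ is scanned. There are at most $\lceil\log_2n\rceil$ rounds, so both events hold with probability at least $1-2/n$. The work is always $O(n^2)$, and hence the remaining outcomes contribute $O(n)$ to the expectation.

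Assume (i) and (ii). The number of scans in Steps~1--3 is then $r+O(D\log^2n)=O(r)$, and the search in Step~4 takes $O(rn)$ operations. It suffices to show that this search succeeds.

We claim that every round, with its threshold $\tau$, scans an index $u$ for which
\begin{equation}\label{e:round}
d(u,j)\le(1+\sqrt3)\max\{L_j,\tau\}\qquad\text{for all }j
\end{equation}
holds from the end of that round on. Let $i$ be the index chosen in Step~2(b), and let $V=\{j: w(i,j)>\tau\}$. By (i), $|V|<D$.

If some $u\in V$ has $W_u\le\sqrt3\,\tau$, then $d(u,j)=w(u,j)+w(j,u)\le\sqrt3\,\tau+L_j$, which gives~\eqref{e:round}.

Otherwise every $j\in V$ has $L_j=W_j>\sqrt3\,\tau$, and we take $u=i$. For $j\notin V$ we have $d(i,j)\le\tau+L_j$. Let $j\in V$, and let $a>4D$ be the size of $A$ at the start of the round. By (ii), just after Step~2(a) there are at most $a/5$ members of $A$ for which $i$ or $j$ is heavy. Fewer than $a/4$ members lie in $V$. So one of the at least $a/2$ kept members, say $l$, is of neither kind. For this $l$, each of $w(i,l)$, $w(l,i)$ and $w(l,j)$ is at most $\tau$. Hence
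\[
d(i,j)\le d(i,l)+d(l,j)\le3\tau+W_j\le(1+\sqrt3)L_j .
\]
This proves the claim.

Let $\theta$ be the smallest threshold of any round, or $\infty$ if there was no round. Every $j$ discarded from $A$ has $L_j\ge\theta$. If after Step~3 the same holds for all $j\in A$, then the index $u$ from the round with threshold $\theta$ passes the test in Step~4. If not, the member $u$ of $A$ with the smallest $W_u$ satisfies $W_u\le L_j$ for all $j\in[n]$. Then $d(u,j)\le W_u+L_j\le2L_j$, and $u$ passes.
\end{proof}

\subsection{Minimum loss-weight with a small table}

Algorithm~2 stores the order of all $\binom n2$ distances. We show that it can be simulated from a record of a few of its own possible executions. Storing representative queries is a known device for Boolean matrix-vector multiplication~\cite{LW17,CKL18}. Here we choose them by an election, using the following special case of a theorem of Jiang, Munagala and Wang.

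\begin{thm}[\cite{JMW20}]\label{t:jmw}
Suppose that each of finitely many voters ranks a finite set of alternatives. For every integer $q\ge1$ there is a nonempty set of at most $q$ alternatives such that no alternative is strictly preferred to all of its members by more than a $32/q$ fraction of the voters.
\end{thm}

Order the pairs of indices by distance, breaking ties lexicographically, and write $\prec$ for this order. A \emph{play} is a sequence of $n-1$ rounds,in each of which the largest live pair is reported and one of its two members is removed. For a play $\rho$ and a pair $e$, let $\rho(e)$ be the pair reported in the round in which $e$ ceases to be live. Then $e\preceq\rho(e)$.

Let the pairs be the voters and the plays the alternatives. Voter $e$ prefers plays with smaller $\rho(e)$, with ties broken arbitrarily. The table holds the plays given by Theorem~\ref{t:jmw}, together with the rank in the order $\prec$ of every pair reported in them. Let $\beta(e)$ be the smallest $\rho(e)$ over the stored plays. It can be computed from the table, and $e\preceq\beta(e)$. To \emph{measure} a pair is to compute its distance, which takes two inner products. Measurements are remembered.

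\algbox{{\bf Algorithm 4} - {\sc Minimum loss-weight from stored plays}.\\
Run Algorithm~2. To find the largest live pair, repeat the following.
\begin{enumerate}
\item If all live pairs are measured, return the largest.
\item Let $e$ be an unmeasured live pair with the largest $\beta(e)$. Measure $\beta(e)$.
\item If some measured live pair is $\succeq\beta(e)$, return the largest measured live pair. Otherwise measure $e$.
\end{enumerate}}

\begin{thm}\label{t:table}
For every $1\le q\le n$, Algorithm~4 is deterministic, has a table of $O(qn\log n)$ bits and cost $O(n^2/q)$, and satisfies $\|f_u-g\|_1\le3\,\opt+2\Delta$.
\end{thm}

\begin{proof}
In Step~3, every unmeasured live pair $e'$ satisfies $e'\preceq\beta(e')\preceq\beta(e)$. So the returned pair is the largest live pair, and Theorem~\ref{t:ms} gives the guarantee.

Let $\rho$ be the play that actually occurs, and suppose that Step~3 measures $e$. At that moment all measured live pairs are $\prec\beta(e)$. So are all unmeasured ones, since $\beta(e)$ itself is measured. As $e$ is still live, $\rho(e)\prec\beta(e)$. Thus $e$ strictly prefers $\rho$ to every stored play, and there are at most $16n^2/q$ such pairs. Each iteration either returns or measures a new pair of this kind. Hence there are at most $n+16n^2/q$ iterations, each of constant cost.
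\end{proof}

\begin{rem}
Theorem~\ref{t:table} bounds the size of the table and the number of inner products. We make no claim about the time needed to construct the table.
\end{rem}

\section{Running time and the Tournament Revelation Problem}\label{s:trp}

Even with a full table, Algorithm~2 spends quadratic time looking for live pairs. The \emph{Tournament Revelation Problem} of~\cite{MS08} isolates this task. A complete graph on $n$ vertices with distinct edge weights is preprocessed. Then, until one vertex is left, we must report the heaviest remaining edge, and an adversary deletes one of its endpoints. The question is whether polynomial-time preprocessing allows the whole game to be played in time $O(n)$. An approximate version for $L_1$-distances is solved in subquadratic time in~\cite{AACS26}, where the exact version is left open.

The \emph{online matrix-vector} (OMv) conjecture~\cite{HKNS15} concerns multiplying an $N\times N$ Boolean matrix by $N$ Boolean vectors, where each product is due before the next vector arrives. It states that for no $\eps>0$ can this be done in total time $O(N^{3-\eps})$.

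\begin{thm}\label{t:trp}
Suppose that the game can be played in time $t(n)$ after polynomial-time preprocessing. Then, after polynomial-time preprocessing, an $N\times N$ Boolean matrix can be multiplied by any vector in time $O(t(3N)+N)$. In particular, if $t(n)=O(n^{2-\eps})$ for some $\eps>0$, then the OMv conjecture is false.
\end{thm}

\begin{proof}
Take a vertex for each row, a vertex for each column, and a twin of each column. The edges joining the columns to their twins are the heaviest. Next come the row-column edges that correspond to the ones of the matrix. All other edges are \emph{light}, and come last.

Given a vector $v$, we act as the adversary. The first $N$ reported edges join columns to twins. For column $j$ we delete the twin if $v_j=1$, and the column otherwise. After that we delete the row of each reported edge, until a light edge is reported or the game ends. The deleted rows are exactly the nonzero coordinates of the product. We then undo the changes to the memory.

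For the last statement we may assume $\eps\le1$ and that preprocessing takes time $O(n^C)$ with $C\ge2$. Cut the matrix into square blocks of side $b=\lceil N^{1/(2C)}\rceil$. Preprocessing all blocks takes time $O(N^{5/2})$. Each product then takes time $O((N/b)^2b^{2-\eps})=O(N^{2-\eps/(2C)})$.
\end{proof}

\section{Lower bound examples}\label{s:low}

Call a randomized algorithm \emph{$(c,\eps,\delta)$-accurate} if, for all $\F$ and $g$ on $[0,1]$, when it is run with $h=g$ its output $f$ satisfies
\[
\|f-g\|_1\le c\,\opt+\eps
\]
with probability at least $1-\delta$. A guarantee of the form $c\,\opt+C\Delta$ implies this, whatever the value of $C$. In the next two theorems the implied constants are absolute, and $\delta=0$ gives the quadratic bound.

\begin{thm}\label{t:low}
For every $c<2+\sqrt3$ there is $\eps>0$ such that, for all $n\ge2$ and $0\le\delta\le1/4$, every $(c,\eps,\delta)$-accurate test-function algorithm has expected cost $\Omega(\min\{n^2,n/\delta\})$ on some input.
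\end{thm}

\begin{thm}\label{t:kary}
For every $k\ge1$ and $c<3+1/(256k^2)$ there is $\eps>0$ such that, for all $n\ge2$ and $0\le\delta\le1/4$, every $(c,\eps,\delta)$-accurate $k$-ary algorithm has expected cost $\Omega(\min\{n^2,n/\delta\}/k^2)$ on some input.
\end{thm}

\begin{thm}\label{t:tablelow}
Let $n$ be sufficiently large and $S\le n^2/100$. Every deterministic $(3,0,0)$-accurate test-function algorithm with a table of $S$ bits has cost $\Omega(n^3/(S+n))$ on some input.
\end{thm}

\subsection{From functions to densities}\label{s:lift}

Our examples consist of real functions on a finite probability space $\Omega$, bounded in absolute value by some $U>0$. We turn them into densities by a construction that concentrates the error of the best candidate on rare spikes, as in~\cite{CDSS14,BKM19,AACS26}.

Fix $0<\zeta<1/2$ and put $\alpha=\zeta/(3U)$. Enlarge $\Omega$ by two independent variables: a uniform sign $\sigma$, and a variable $Z$ that is $1/\zeta$ with probability $\zeta$ and $0$ otherwise. Represent the atoms of the enlarged space by intervals of $[0,1]$ of the corresponding lengths. For functions $v,v_*,\gamma$ on $\Omega$ define
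\[
\hat v=1+\alpha\sigma v,\qquad g[v_*,\gamma]=1+\alpha\sigma\big(v_*+Z(\gamma-v_*)\big).
\]
These are densities on $[0,1]$.

\begin{lem}\label{l:lift}
Let $g=g[v_*,\gamma]$.
\begin{enumerate}
\item[(a)] We have $g\cdot T=\hat\gamma\cdot T$ for every $T$ that does not depend on $Z$. Moreover, for all $u,v,v'$,
\[
\hat u\cdot\sgn(\hat v-\hat v')=\alpha\,u\cdot\sgn(v-v').
\]
\item[(b)] If $\hat v_*\in\F$ and $c\ge1$, then
\[
\|\hat v-g\|_1-c\,\opt\ge\alpha\big((1-2\zeta)\|v-v_*\|_1-(c-1)\|\gamma-v_*\|_1\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from $\E Z=1$, $\E\sigma=0$ and $\sgn(\hat v-\hat v')=\sigma\sgn(v-v')$. For (b), note that $\opt\le\|\hat v_*-g\|_1=\alpha\|\gamma-v_*\|_1$. The event $Z=0$ contributes $\alpha(1-\zeta)\|v-v_*\|_1$ to $\|\hat v-g\|_1$. Its complement contributes at least $\alpha\|\gamma-v_*\|_1-\alpha\zeta\|v-v_*\|_1$.
\end{proof}

\subsection{Hidden partners}

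Our hard lists contain candidates of two kinds, $a_l$ and $b_l$. We call the subscript a \emph{label}, and we call $a_l$ and $b_l$ \emph{partners}. It will be unsafe to output an $a_l$ whose partner is in the list. If even one $a$ has no partner, it will be unsafe to output any $b$. Partners can be recognized only by putting them in the same inner product.

The \emph{pattern} of a sequence of such functions records which entries are $a$'s, which are $b$'s, and which entries have equal labels.

\begin{dfn}
A \emph{partner system of ratio $\kappa$}, for test-functions or for $k$-ary tests, consists of the following for each $m\ge1$: a finite probability space, and functions $a_l,b_l,\gamma_l$ ($0\le l\le m$) on it, bounded independently of $m$, with three properties.
\begin{enumerate}
\item[(P1)] The joint law of the pairs $(a_l,b_l)$, $0\le l\le m$, is invariant under permutations of the labels.
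\item[(P2)] Let $0\le j\le m$, and let $T$ be a test formed from a sequence of functions among $a_1,\dots,a_m$, $b_1,\dots,b_m$, where $a_0$ is also allowed if $j=0$. Then $\gamma_j\cdot T$ depends only on the function $\varphi$ defining the test and on the pattern of the sequence. In particular it does not depend on $j$.
\item[(P3)] For all $j\ge1$,
\[
\|a_j-b_j\|_1\ge\max\{\tfrac12,\kappa\|\gamma_j-b_j\|_1\},\qquad
\|b_j-a_0\|_1\ge\max\{\tfrac12,\kappa\|\gamma_0-a_0\|_1\}.
\]
\end{enumerate}
\end{dfn}

\begin{lem}\label{l:pair}
For every $0<\kappa<1+\sqrt3$ there is a partner system of ratio $\kappa$ for test-functions.
\end{lem}

\begin{lem}\label{l:k}
There is a partner system of ratio $2+1/(256k^2)$ for $k$-ary tests.
\end{lem}

We first derive the two theorems from these lemmas.

\begin{proof}[Proof of Theorems~\ref{t:low} and~\ref{t:kary}]
For test-functions put $k=2$. In both cases an inner product involves at most $k+1$ indices. We may assume $c\ge1$. Take a partner system of ratio $\kappa>c-1$, and choose $\zeta$ so small that $1-2\zeta>(c-1)/\kappa$. Let
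\[
\eps=\tfrac14\,\alpha\big(1-2\zeta-(c-1)/\kappa\big),
\]
which does not depend on $m$. Put $g_0=g[a_0,\gamma_0]$, and $g_j=g[b_j,\gamma_j]$ for $j\ge1$. By (P3) and Lemma~\ref{l:lift}(b), the error exceeds $c\,\opt+\eps$ in each of the following situations:
\begin{itemize}
\item $g=g_j$ with $j\ge1$, the list contains $\hat b_j$, and the output is $\hat a_j$;
\item $g=g_0$, the list contains $\hat a_0$, and the output is $\hat b_j$ for some $j\ge1$.
\end{itemize}

Let $m=\min\{\lfloor n/2\rfloor,\lfloor1/(4\delta)\rfloor\}$. The list $\F$ consists of $\hat b_1,\dots,\hat b_m$, followed by $\hat a_{\lambda(i)}$ for $m<i\le n$. The labels $\lambda(i)$ are independent and uniform in $[m]$. We run the algorithm twice with the same coins.
\begin{itemize}
\item In run A we take $h=g=g_J$, for an independent uniform $J\in[m]$.
\item In run B we pick an independent uniform index $I>m$, change its label to $0$, and take $h=g=g_0$.
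\end{itemize}
In both runs every answer is given by one and the same function of $\varphi$ and of the pattern of the candidates involved. For inner products with candidates this is (P1). For inner products with $h$ it follows from Lemma~\ref{l:lift}(a), (P1) and (P2), after conditioning on $\sigma$.

Thus run A is independent of $J$. Whenever it outputs an index greater than $m$, the label of that index equals $J$ with probability $1/m$. So run A outputs such an index with probability at most $m\delta\le1/4$. Run B outputs such an index with probability at least $1-\delta\ge3/4$. Hence the two runs differ with probability at least $1/2$.

Now fix the coins, the value $I=i$, and all labels except $\lambda(i)$. This determines run B. Let $l_1,\dots,l_G$ be the distinct labels of the other indices that occur together with $i$ in an inner product of run B, in order of first occurrence. Run A asks the same questions as run B, up to and including the first one in which $i$ occurs with another index of label $\lambda(i)$, because all earlier patterns agree. So the runs differ with conditional probability at most $G/m$.

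Let $N_i$ count the pairs consisting of an inner product of run A that involves $i$ and another index involved in it. If $\lambda(i)=l_t$, then $N_i\ge t$. If $\lambda(i)$ is none of the $l_t$, then $N_i\ge G$. So the conditional expectation of $N_i$ is at least $G/2$. Also, $\sum_iN_i$ is at most $k(k+1)$ times the cost of run A. If $Q$ is the expected cost of run A, we obtain
\[
\frac12\le\frac{\E\,G}{m}\le\frac{2}{m(n-m)}\sum_{i>m}\E\,N_i\le\frac{2k(k+1)\,Q}{m(n-m)} .
\]
Therefore $Q\ge mn/(8k(k+1))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pair}]
Fix $0<\eta<1/2$. The space is a disjoint union of three probability spaces $\Omega_1,\Omega_2,\Omega_3$. We compute with total mass $3$; normalizing divides all norms and inner products by~$3$.

On $\Omega_1$ there are independent uniform signs $\xi_0,\dots,\xi_m$. The space $\Omega_2$ is a single point. On $\Omega_3$ there are independent variables $s_0,\dots,s_m$, each equal to $-1,0,1$ with probabilities $\eta,1-2\eta,\eta$, and an independent uniform permutation $\pi$ of $\{0,\dots,m\}$. The functions are as follows.
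\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|}
 & $\Omega_1$ & $\Omega_2$ & $\Omega_3$\\\hline
$a_l$ & $2\xi_l$ & $0$ & $\eta\big(s_l+\frac{\pi(l)}{m+1}\big)$\\
$b_l$ & $-2\xi_l$ & $\sqrt3-1$ & $\eta\big(-s_l+\frac{\pi(l)+1/2}{m+1}\big)$\\\hline
$\gamma_0$ & $2\xi_0$ & $0$ & $\mathbf 1[s_0=-1]/(\eta(1-\eta))$\\
$\gamma_j$, $j\ge1$ & $-2\xi_j$ & $0$ & $\mathbf 1[s_j=1]/(\eta(1-\eta))$\\\hline
\end{tabular}
\end{center}
Boundedness and (P1) are clear.

We turn to (P2). On $\Omega_1$ we have $\sgn(v-v')=(v-v')/4$ for any two candidates $v,v'$. On $\Omega_3$ the candidates are ordered first by their levels, which are $s_l$ for $a_l$ and $-s_l$ for $b_l$. Candidates of equal level and different labels are ordered by $\pi$, so either order is equally likely. Partners of equal level have $b_l>a_l$. Hence on $\Omega_3$ a test between different labels has mean $0$, and $\sgn(b_l-a_l)$ has mean $1-2\eta$. Integrating over $\Omega_3$ against $\gamma_j$ amounts to conditioning on the value of $s_j$ and dividing by $1-\eta$.

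Put $p=(1-2\eta)/(1-\eta)$. If $T$ does not involve the label $j$, then $\Omega_1$ contributes nothing to $\gamma_j\cdot T$. In that case $\gamma_j\cdot T=0$ for different labels, and $\gamma_j\cdot\sgn(b_l-a_l)=p$. Up to changing the sign of $T$, the remaining cases are the following, where $j,l\ge1$ and, in the first five rows, $l\ne j$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|}
 & from $\Omega_1$ & from $\Omega_3$ & total\\\hline
$\gamma_j\cdot\sgn(a_j-a_l)$ & $-1$ & $1$ & $0$\\
$\gamma_j\cdot\sgn(b_j-b_l)$ & $1$ & $-1$ & $0$\\
$\gamma_j\cdot\sgn(b_j-a_l)$ & $1$ & $-1$ & $0$\\
$\gamma_j\cdot\sgn(b_l-a_j)$ & $1$ & $-1$ & $0$\\
$\gamma_j\cdot\sgn(b_j-a_j)$ & $2$ & $-1/(1-\eta)$ & $p$\\\hline
$\gamma_0\cdot\sgn(a_0-a_l)$ & $1$ & $-1$ & $0$\\
$\gamma_0\cdot\sgn(b_l-a_0)$ & $-1$ & $1$ & $0$\\\hline
\end{tabular}
\end{center}
So the inner product is always $p$ for $\sgn(b_l-a_l)$ and $0$ for different labels. This proves (P2).

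Finally, the candidates are bounded by $2\eta$ on $\Omega_3$, so for $j\ge1$
\begin{align*}
\|a_j-b_j\|_1&\ge3+\sqrt3, & \|\gamma_j-b_j\|_1&\le\sqrt3-1+\tfrac1{1-\eta}+2\eta,\\
\|b_j-a_0\|_1&\ge1+\sqrt3, & \|\gamma_0-a_0\|_1&\le\tfrac1{1-\eta}+2\eta .
\end{align*}
In both lines the ratio of the two bounds tends to $1+\sqrt3$ as $\eta\to0$. This gives (P3).
\end{proof}

\begin{rem}
Theorem~\ref{t:low} also holds for algorithms that use the Scheff\'e sets $\{f_i>f_j\}$. Indeed,
\[
\hat\gamma\cdot\mathbf 1[\hat v>\hat v']=\tfrac12\Pr[v\ne v']+\tfrac\alpha2\,\gamma\cdot\sgn(v-v'),
\]
which is again determined by the pattern.
\end{rem}

\begin{proof}[Proof of Lemma~\ref{l:k}]
We use a polynomial approximation argument of a standard kind. Let
\[
\eta=\frac1{64k^2},\qquad \Gamma=\Big\{\frac{i}{2k^2}:1\le i\le2k^2\Big\},
\]
and let $\mathcal P$ be the space of polynomials $P$ of degree at most $k$ with $P(0)=0$. Markov's inequality for polynomials states that $\max|P'|\le2k^2\max|P|$ on $[0,1]$. Every point of $[0,1]$ is within $1/(4k^2)$ of $\Gamma\cup\{0\}$. Hence $\max_{[0,1]}|P|\le2\max_\Gamma|P|$, and
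\[
|P(\eta)|\le4k^2\eta\max_\Gamma|P|=\tfrac1{16}\max_\Gamma|P| .
\]
By the Hahn--Banach theorem there are numbers $c_t$, $t\in\Gamma$, with $\sum|c_t|\le1/16$ such that $P(\eta)=\sum c_tP(t)$ for all $P\in\mathcal P$.

Let the distribution $\nu$ give mass $1-\eta/16$ to the point $\eta$ and spread the rest uniformly over $\Gamma$. Define $\psi(\eta)=0$, and $\psi(t)=1+\eta\,\nu(\eta)c_t/(t\,\nu(t))$ for $t\in\Gamma$. Let $t$ have law $\nu$ and put $\bar t=\E\,t$, so that $\eta\le\bar t\le2\eta$. Then
\begin{equation}\label{e:psi}
\E\big[t(1-\psi(t))P(t)\big]=0\quad\text{for all }P\in\mathcal P,\qquad
\E\big[t|\psi(t)|\big]\le\eta/8\le\bar t/8 .
\end{equation}

The space is the union of a probability space $\Omega_1$ and a point $\Omega_2$ of mass one. Normalizing will divide all norms by $2$. On $\Omega_1$ we draw $t$ from $\nu$ and an independent uniform sign $s$. Given these, we draw independent bits $\omega_0,\dots,\omega_m$, each equal to $1$ with probability $t$. The functions with subscript $l$ are as follows.
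\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|}
 & $\Omega_1$, $\omega_l=0$ & $\Omega_1$, $\omega_l=1$ & $\Omega_2$\\\hline
$a_l$ & $1$ & $0$ & $0$\\
$b_l$ & $-1$ & $s$ & $\bar t/2$\\\hline
$\gamma_l$, $l\ge1$ & $s$ & $s$ & $0$\\
$\gamma_l$, $l=0$ & $s$ & $s\,\psi(t)$ & $0$\\\hline
\end{tabular}
\end{center}
Boundedness and (P1) are clear. The function $\gamma_1=\dots=\gamma_m$ is unaffected by permutations of the labels, so its inner product with a test depends only on $\varphi$ and the pattern.

To prove (P2) it remains to show that $(\gamma_1-\gamma_0)\cdot T=0$ for every $k$-ary test $T$ that does not involve $b_0$. Let $P_s(t)=\E[T\mid s,t,\omega_0=1]$. This is a polynomial in $t$ of degree at most $k$, since $T$ depends on at most $k$ of the bits. At $t=0$ the bits $\omega_1,\dots,\omega_m$ vanish, and then no candidate other than $b_0$ depends on $s$. Hence $P=(P_1-P_{-1})/2$ lies in $\mathcal P$, and by~\eqref{e:psi}
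\[
(\gamma_1-\gamma_0)\cdot T=\E\big[s\,\omega_0(1-\psi(t))\,T\big]=\E\big[t(1-\psi(t))P(t)\big]=0 .
\]

For $j\ge1$, direct computation and~\eqref{e:psi} give
\begin{align*}
\|a_j-b_j\|_1&=2-\tfrac12\bar t, & \|\gamma_j-b_j\|_1&=1-\tfrac12\bar t,\\
\|b_j-a_0\|_1&=2-\tfrac32\bar t+\E\,t^2, & \|\gamma_0-a_0\|_1&\le1-\tfrac78\bar t .
\end{align*}
In both lines the ratio is at least $2+\bar t/4\ge2+1/(256k^2)$. This proves (P3).
\end{proof}

Algorithm~3 is subquadratic but not linear. With high probability, near-linear cost is possible for the constant $4$~\cite{ABS24} and impossible below $2+\sqrt3$.

\begin{que}
What is the best constant for test-function algorithms with cost $n^{1+o(1)}$ and failure probability $1/n$?
\end{que}

\subsection{Small tables}

A table of the labels would make the preceding examples easy. To defeat larger tables we let $h$ decide which partners count. Consider a bipartite graph whose two nonempty sides are called \emph{rows} and \emph{columns}. A set $X$ of columns is \emph{covering} if every row has a neighbor in $X$.

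\begin{lem}\label{l:graph}
Fix a partition of $[n]$ into rows and columns. To each bipartite graph $H$ on these sides we can assign a list $\F_H$, and to each set $X$ of columns a set of values of the inner products $h\cdot T_{ij}$, with the following properties.
\begin{enumerate}
\item[(a)] Given $X$, each inner product can be computed from at most two entries of the adjacency matrix of $H$.
\item[(b)] On these inner products, a deterministic $(3,0,0)$-accurate test-function algorithm, given its table for $\F_H$, outputs a column if and only if $X$ is covering.
\end{enumerate}
\end{lem}

Again we begin with the application. It is a counting argument. A bound of the same shape for Boolean matrix-vector multiplication was proved in~\cite{CKL18}.

\begin{proof}[Proof of Theorem~\ref{t:tablelow}]
Let the algorithm have worst-case cost $Q$. Put
\[
N=\lfloor n/4\rfloor,\qquad R=\lfloor3S/N\rfloor+1,\qquad m=\lfloor N/R\rfloor .
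\]
Then $m\ge1$ and $S<RN/3$. We take $N$ rows, a private column adjacent to each row, and columns $(r,b,z)\in[R]\times\{0,1\}\times[m]$. Isolated columns bring the number of vertices up to $n$.

A \emph{cell} is a pair $(r,i)\in[R]\times[N]$. Give each cell a bit $y(r,i)$ and a position $x(r,i)\in[m]$. In the graph $H(x,y)$, row $i$ is adjacent to its private column and to the columns $(r,y(r,i),x(r,i))$, $r\in[R]$.

The \emph{check of $y$} consists of $2R$ runs of the algorithm, one for each pair $(r,b)$, each stopped after $Q$ inner products. In run $(r,b)$, the set $X$ consists of all columns $(r,b,z)$ and of the private columns of the rows $i$ with $y(r,i)\ne b$. These $2R$ sets are all covering in $H(x,y')$ if and only if $y'=y$. By Lemma~\ref{l:graph}(a), the check reads at most $4RQ$ entries of the adjacency matrix. We say that it \emph{opens} the cell $(r,i)$ when it first reads an entry in row $i$ and column $(r,b,x(r,i))$, for either value of $b$.

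Suppose that $40eQ\le2^{-20}Nm$. Fix $y$ and an arbitrary string of $S$ bits to be used as the table, and run the check of $y$ on $H(x,y)$ for a uniformly random $x$. Let $J=\lceil RN/10\rceil$. The times of the first $J$ openings determine the execution up to the last of them. In particular they determine $J$ cells and their positions. So the probability of $J$ or more openings is at most
\[
\binom{4RQ}{J}m^{-J}\le\Big(\frac{40eQ}{Nm}\Big)^J\le2^{-2RN}.
\]
There are fewer than $2^{2RN}$ choices of $y$ and the string. We can therefore fix an $x$ for which every such check opens fewer than $RN/10$ cells.

Now encode each $y$ by three items: the correct table for $\F_{H(x,y)}$, the set $O$ of cells opened by the check of $y$ on $H(x,y)$ with this table, and the restriction of $y$ to $O$. Suppose that $y$ and $y'$ have the same encoding. Every entry read by the check of $y$ is then the same in $H(x,y)$ and $H(x,y')$. So on $H(x,y')$, too, all its runs output columns. By Lemma~\ref{l:graph}(b), $y'=y$.

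The encoding is thus injective. But the binary entropy of $1/10$ is below $0.47$, so the number of encodings is at most $2^{S}\cdot2^{0.47RN}\cdot2^{0.1RN}<2^{RN}$. This contradiction shows that $Q=\Omega(Nm)=\Omega(n^3/(S+n))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:graph}]
For $i\ne j$, define numbers $M_{ij}=M_{ji}$ and $e(i,j)$ by the following table.
\begin{center}
\begin{tabular}{l|c|c|c|}
 & $M_{ij}$ & $e(i,j)$ & $e(j,i)$\\\hline
two rows & $0$ & $0$ & $0$\\
two columns & $2$ & $2$ & $2$\\
row $i$, column $j$, not adjacent & $1$ & $0$ & $2$\\
row $i$, column $j\notin X$, adjacent & $3$ & $0$ & $6$\\
row $i$, column $j\in X$, adjacent & $3$ & $4$ & $2$\\\hline
\end{tabular}
\end{center}
The matrix $M$ does not depend on $X$. The numbers $Y_{ij}=M_{ij}-e(i,j)$ satisfy $Y_{ji}=-Y_{ij}$ and $|Y_{ij}|\le3$.

We define functions $v_1,\dots,v_n$ on points of three kinds. All points have mass one, and we normalize at the end. Values that are not mentioned are zero.
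\begin{enumerate}
\item For each $i$ there is a point at which $v_i=5n^2$.
\item For each pair $i<j$ there are three points at which $v_i=1$. At $M_{ij}$ of them $v_j=-1$, and at the others $v_j=1$.
\item For each linear order of $[n]$ there is a point at which $v_i$ is the position of $i$ in the order, divided by $100\,n\cdot n!$.
\end{enumerate}
Let $t_{ij}=\sgn(v_i-v_j)$ and $B=5n^2+3(n-2)$. Summing over the points of the first two kinds gives
\begin{equation}\label{e:prod}
v_i\cdot t_{ij}=B+M_{ij},\qquad v_l\cdot t_{ij}=2(M_{jl}-M_{il})\quad(l\ne i,j).
\end{equation}
The points of the third kind add amounts that do not depend on $H$. On them each $v_i$ has norm at most $1/100$.

Call a vertex $z$ \emph{eligible} if it is a column in $X$ or a row with no neighbor in $X$. There is always an eligible vertex. For an eligible $z$ the value $e(z,j)$ does not depend on $j$. We denote it by $e_z$; it is $2$ for a column and $0$ for a row. We claim that there is a function $\gamma_z$ with
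\begin{equation}\label{e:gz}
\gamma_z\cdot t_{ij}=Y_{ij}\quad\text{for all }i\ne j,\qquad \|\gamma_z-v_z\|_1\le B+e_z+\tfrac1{100}.
\end{equation}

Let $\gamma_z=v_z$ on the points of the first two kinds. On the third kind we place nonnegative weights with sum $B+e_z$, using only orders in which $z$ is lowest. By~\eqref{e:prod} this already gives $\gamma_z\cdot t_{zj}=M_{zj}-e_z=Y_{zj}$, and it gives the norm bound. For $i,j\ne z$, the weight of the orders with $i$ above $j$, minus the weight of those with $j$ above $i$, must equal a prescribed margin. By~\eqref{e:prod} this margin has absolute value at most~$9$.

We realize the margins by McGarvey's construction~\cite{M53}. To create a margin $\mu\ge0$ for $i$ over $j$, list the other $n-3$ vertices as $\Lambda$. Put weight $\mu/2$ on each of the increasing orders
\[
(z,j,i,\Lambda)\qquad\text{and}\qquad(z,\Lambda\text{ reversed},j,i).
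\]
This changes no other margin between vertices different from $z$. In total it uses weight at most $9\binom n2\le B$. Split the remaining weight equally between two orders that begin with $z$ and are otherwise reverses of each other. This proves the claim.

Apply the construction of Section~\ref{s:lift} with $U=B+2$ and $\zeta=1/(4B+12)$, and let $\F_H=(\hat v_1,\dots,\hat v_n)$. By~\eqref{e:gz} and Lemma~\ref{l:lift}(a), the choice $h=g=g[v_z,\gamma_z]$ gives the same inner products for every eligible $z$. These are the values assigned to $X$. Part (a) follows from~\eqref{e:prod} and~\eqref{e:gz}.

Suppose that $z$ is eligible and $M_{iz}\ge e_z+1$. Then $\|v_i-v_z\|_1\ge2B+2e_z+2$, and so
\[
(1-2\zeta)\|v_i-v_z\|_1\ge2B+2e_z+1>2\|\gamma_z-v_z\|_1 .
\]
By Lemma~\ref{l:lift}(b) with $c=3$, the algorithm cannot output $i$.

If $X$ is covering, every row $i$ has a neighbor $z\in X$, for which $M_{iz}=3$ and $e_z=2$. So the output is a column. If $X$ is not covering, some row $z$ is eligible. Then $e_z=0$, and $M_{iz}\ge1$ for every column $i$. So the output is a row. This proves (b).
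\end{proof}

Theorem~\ref{t:trp} concerns implementations of Algorithm~2. Lemma~\ref{l:graph} shows that every deterministic test-function algorithm with the constant $3$ must at least recognize the covering sets of a preprocessed graph. We do not know a reduction from OMv to this problem.

\begin{que}
Does the OMv conjecture rule out running time $O(n^{2-\eps})$, after polynomial-time preprocessing, for all deterministic test-function algorithms with the constant $3$?
\end{que}

\end{document}
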